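# A Short Proof of Selection Consistency and Asymptotic Normality for Root-$n$ Local Maximizers in Exponential Power Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Liu, Zou and Huang stated that a doubly penalized likelihood for exponential power mixture regression selects the order and the variables consistently and gives asymptotically normal estimators. We derive all three conclusions, for every root-$n$ consistent local maximizer, from the first-order conditions and one elementary lemma. The model assumptions are an integrable bound on increments of the density's gradient and a finite, nonsingular information matrix at the true order. The penalties must satisfy local slope and curvature conditions. SCAD does so if $\lambda_i\to0$, $\sqrt n\lambda_i\to\infty$ and, when the order is overfitted, the offset in the weight penalty is $o(\lambda_2^2)$. The published statement omits some hypotheses that its proof uses, and we show by example that they cannot simply be dropped. Third derivatives are not needed, so all shape parameters greater than one are admitted when the covariates have a finite third moment.

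**Keywords:** finite mixture of regressions; exponential power distribution; order selection; variable selection; first-order conditions

## 1. Introduction

A finite mixture of regressions describes a population made up of unobserved groups, each with its own regression. Fitting one requires a choice of the number of groups and of the relevant covariates in each.

Both choices can be made by penalization. Fan and Li [1] developed the asymptotic theory of nonconcave penalties, and Khalili and Chen [2] extended it to mixtures of known order. Huang, Peng and Zhang [3] selected the order through a logarithmic penalty on the mixing weights. Yu and Wang [4] combined the two penalties for normal errors. Jiang, Liu, Zou and Huang [5] did so for exponential power (EP) errors; see also [6,7]. Recently, Khalili et al. [8] studied variable selection when the order is left overspecified.

The main result of [5], its Theorem 2, is proved there by three separate arguments. Order selection uses an estimate of a Lagrange multiplier, variable selection uses a comparison of objective values, and normality uses a Taylor expansion. A further expansion gives the existence of the estimator. The order selection theory of [3] uses a locally conic parameterization, and the recent treatment in [9] combines that parameterization with a Donsker condition.

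Here we make a single expansion, that of the likelihood ratio of one observation. It controls the gradient of the log-likelihood throughout a root-$n$ neighborhood. Each part of the theorem is then the first-order condition in one group of coordinates. The proof uses no multiplier, conic parameterization, empirical process theory or third derivative. The only probabilistic limit theorems invoked are the ordinary law of large numbers and central limit theorem.

The ingredients have precedents. Obtaining sparsity from the sign of a derivative is the idea of [1, Lemma 1], applied to weights in [3,5]. Maximizing over a root-$n$ ball also follows [1]. Expanding likelihood ratios that are uniformly close to one over the sample is Le Cam's device; see the proof of [10, Theorem 7.2]. Our contribution is to combine these into one short and complete argument.

Section 2 gives the model and the theorems. Section 3 compares their hypotheses with the published ones, and Section 4 concludes. Appendix A contains the whole proof. Appendix B supports the comparison in Section 3 and is not used in that proof.

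## 2. Methodology

The EP density is

$$\varphi(r;\sigma,p)=\frac{\exp(-\frac12|r/\sigma|^p)}{2^{1+1/p}\,\Gamma(1+1/p)\,\sigma}.$$

For $z=(x,y)\in\mathbb R^d\times\mathbb R$, put

$$g_j(z)=\varphi(y-x^T\beta_j;\sigma_j,p_j),\qquad f_\theta=\sum_{j=1}^m\pi_jg_j .$$

These are densities with respect to $\mu$, the product of the law of $X$ and Lebesgue measure. As in conditions (C7) and (C8) of [5], the parameter space is given by $p_j>1$, $0<c_1\le\sigma_j^2\le c_2$ and $|\beta_j|\le c_3$, with $\pi$ in the simplex. We write $|\cdot|$ for Euclidean and operator norms.

Let $Z_1,\dots,Z_n$ be independent with density $f_0=f_{\theta_0}$. The objective function of [5] is $\tilde Q_n=Q_n-P_n$, where

$$Q_n(\theta)=\sum_{i=1}^n\log f_\theta(Z_i),\qquad P_n(\theta)=n\sum_{j,t}q_1(|\beta_{jt}|)+n\sum_jq_2(\pi_j),$$

$$q_1=p_{\lambda_1},\qquad q_2=\lambda_2\log(1+p_{\lambda_2}/\epsilon).$$

The function $p_\lambda$ is nondecreasing on $[0,\infty)$, with $p_\lambda(0)=0$. The positive numbers $\lambda_1,\lambda_2,\epsilon$ may depend on $n$.

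Suppose that $\pi_j^0>0$ exactly when $j\le m_0$, and call the components $k>m_0$ *surplus*. Their parameters $(\beta_k,\sigma_k,p_k)$ do not affect $f_0$. In $\theta_0$ we take $\beta_k^0=0$ and any admissible $\sigma_k^0,p_k^0$.

We eliminate $\pi_{m_0}=1-\sum_{j\ne m_0}\pi_j$. Let $\gamma$ consist of $\pi_1,\dots,\pi_{m_0-1}$ and $(\beta_j,\sigma_j,p_j)_{j\le m_0}$, and let $f_\gamma$ be the density when all surplus weights are zero. Then

$$f_\theta=f_\gamma+\sum_{k>m_0}\pi_k(g_k-g_{m_0}).\tag{1}$$

The true value $\gamma_0$ is assumed to be interior. Because $p_j>1$, the map $\gamma\mapsto f_\gamma(z)$ is continuously differentiable. It is smooth near $\gamma_0$ whenever no residual $y-x^T\beta_j^0$ vanishes, and hence for almost every $z$. Put $s=\nabla f_{\gamma_0}/f_0$. The conditions on the model are as follows.

**(R1)** On a ball about $\gamma_0$, $|\nabla f_\gamma-\nabla f_{\gamma_0}|\le R\,|\gamma-\gamma_0|$, where $\int R\,d\mu<\infty$.

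**(R2)** The matrix $I=E(ss^T)$ is finite and positive definite.

In the conditions on the penalties, $(q,c)$ ranges over the pairs $(q_1,|\beta_{jt}^0|)$ and $(q_2,\pi_j^0)$ with $c>0$. Each condition is required for every fixed $M>0$ as $n\to\infty$, and includes the existence of the derivative concerned for large $n$.

**(P1)** $\inf_{0<h\le M/\sqrt n}\sqrt n\,q_1'(h)\to\infty$.

**(P2)** $\inf_{0<h\le M/\sqrt n}q_2'(h)\to\infty$.

**(P3)** $\limsup_n\sup_{|h-c|\le M/\sqrt n}\sqrt n\,q'(h)\le A$, where $A<\infty$ does not depend on $M$.

**(P4)** $\sup_{|h-c|\le M/\sqrt n}|q''(h)-q''(c)|\to0$.

**Remark 1.** *The proof in [5] uses the SCAD penalty, which equals $\lambda h$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$ for a fixed $a>2$. Suppose that $\lambda_i\to0$ and $\sqrt n\lambda_i\to\infty$ for $i=1,2$. Then (P1) holds. Each $q$ is eventually constant near $c$, so (P3) and (P4) hold. Since $q_2'(h)=\lambda_2^2/(\epsilon+\lambda_2h)$ on $(0,\lambda_2)$, condition (P2) holds exactly when $\epsilon=o(\lambda_2^2)$.*

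Let $\theta_1$ be $\gamma$ with the truly zero coefficients deleted, and let $\theta_{01}$ be its true value. Its Fisher information is the corresponding principal submatrix $I_1$ of $I$. Write $P_n(\theta_1)$ for the penalty when all other coefficients and all surplus weights are zero, and $P_n'$, $P_n''$ for its gradient and Hessian.

**Theorem 1.** *Assume (R1), (R2) and (P3), and let $p_\lambda$ be continuous on $(0,\infty)$. If $m>m_0$, assume also (P2). Then a root-$n$ consistent local maximizer exists, in the sense that*

$$\lim_{M\to\infty}\liminf_{n\to\infty}P\{\tilde Q_n\text{ has a local maximizer within }M/\sqrt n\text{ of }\theta_0\}=1.$$

**Theorem 2.** *Assume (R1), (R2) and (P1). If $m>m_0$, assume also (P2) and (P3). Let $\hat\theta_n$ be a local maximizer of $\tilde Q_n$ with probability tending to one. Suppose that $\hat\gamma_n-\gamma_0$ and the surplus weights $\hat\pi_k$ are $O_p(n^{-1/2})$. Then:*

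*(a) $P\{\hat\pi_k=0\}\to1$ for every $k>m_0$.*

*(b) $P\{\hat\beta_{jt}=0\}\to1$ whenever $j\le m_0$ and $\beta_{jt}^0=0$.*

*(c) If (P4) also holds,*

$$\sqrt n\left\{\left[I_1+\frac{P_n''(\theta_{01})}{n}\right](\hat\theta_{n1}-\theta_{01})+\frac{P_n'(\theta_{01})}{n}\right\}\xrightarrow{D}N(0,I_1).\tag{2}$$

*If moreover $P_n''(\theta_{01})/n\to0$, then (2) also holds with a minus sign before $P_n''$, as printed in [5].*

No convergence of the surplus parameters $(\hat\beta_k,\hat\sigma_k,\hat p_k)$ is required. In the setting of Remark 1, (2) reduces to $\sqrt n(\hat\theta_{n1}-\theta_{01})\xrightarrow{D}N(0,I_1^{-1})$.

## 3. Comparison with the Published Statement

The labels (C1)–(C8) refer to [5]. Condition (C3) implies (P1). Conditions (C4) and (C5) imply (R1) by the mean value theorem, and (C6) implies (R2).

Read literally, (C6) forces $m=m_0$, because the score for the scale of a component with zero weight vanishes. Thus Theorem 2 proves (a) and (b) for local maximizers without any further condition on the penalty, although (a) is then empty. By requiring nonsingularity only at the true order, it also covers the intended case $m>m_0$.

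The published statements are not correct word for word. Our formulation makes the following points explicit.

1. **The estimator is a local maximizer and $\gamma_0$ is interior.** The proof in [5] uses both facts. The conclusion cannot hold for an arbitrary root-$n$ consistent sequence, since a deterministic sequence violates (c). The indices in (b) are those of the zero coefficients.

2. **Existence uses (P3).** The proof in [5] takes the penalty slopes at nonzero true values to be zero, as they are for SCAD when both tuning parameters tend to zero. It also takes for granted that a maximum is attained, which continuity ensures. Example 1 shows that the printed hypotheses do not suffice.

3. **Normality uses (P4).** This condition justifies the expansions (A10) and (A11) of [5]; a similar condition appears in [11]. Example 2 shows that (c) can fail without it. The printed minus sign comes from a sign slip in the limit of the log-likelihood Hessian, and is harmless when $P_n''/n\to0$.

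4. **The overfitted case uses (P2).** This is the divergence displayed in the proof of part (a) in [5], where the offset is taken to be sufficiently small. Example 3 shows that a fixed offset need not work.

Condition (R1) is substantially weaker than (C5). For $p_j<2$, the second derivative of $g_j$ in $\beta_j$ is unbounded near a zero residual. Hence (C5) fails whenever some true component has $p_j^0\le2$, which includes the heavy-tailed errors that motivate the model. Condition (R1) does not exclude them.

**Proposition 1.** *If $E|X|^3<\infty$, then (R1) holds for all true shapes $p_j^0>1$.*

## 4. Discussion

The three conclusions are three readings of the same gradient. In a surplus weight, the slope of the log-likelihood is at most of order $n$, and the penalty is steeper. In a null coefficient, the slope is of order $\sqrt n$, and the penalty is again steeper. In the other coordinates the slopes balance, which gives (2).

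As in [5], the results are local. They do not assert that a global maximizer, or the output of an EM algorithm, is root-$n$ consistent. Our comparison of methods concerns [3,5,9]; we have not examined the proofs in [4,6,7].

## Appendix A

Put $\ell_n(\gamma)=\sum_i\log f_\gamma(Z_i)$ and $W_n=n^{-1/2}\sum_is(Z_i)$. Let $N_M$ be the set of admissible $\theta$ for which $|\gamma-\gamma_0|$ and all surplus weights are at most $M/\sqrt n$.

**Lemma A1.** *Under (R1) and (R2), $W_n\xrightarrow{D}N(0,I)$ and, for every fixed $M$,*

$$\sup_{|u|\le M}\left|n^{-1/2}\nabla\ell_n(\gamma_0+u/\sqrt n)-W_n+Iu\right|=o_p(1).\tag{A1}$$

*If (P2) and (P3) also hold, then with probability tending to one,*

$$\frac{\partial\tilde Q_n}{\partial\pi_k}(\theta)<0\quad\text{for all }k>m_0\text{ and all }\theta\in N_M\text{ with }\pi_k>0.\tag{A2}$$

**Proof.** Put $L_h=f_{\gamma_0+h}/f_0$, $B=\nabla^2L_0$ and $K=R/f_0$. By (R1), $EK<\infty$ and $|B|\le K$. The random variable

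$$\omega(\delta)=\sup_{0<|h|\le\delta}\frac{|\nabla L_h-s-Bh|}{|h|}$$

is at most $2K$ and tends to zero almost surely as $\delta\to0$. Hence $E\omega(\delta)\to0$ by dominated convergence. Integration along the segment from $0$ to $h$ gives

$$|L_h-1-s^Th|\le K|h|^2,\qquad |L_h-1-s^Th-\tfrac12h^TBh|\le\omega(|h|)\,|h|^2.\tag{A3}$$

Since $EL_h=1$, the second bound yields $h^TEs+\frac12h^T(EB)h=o(|h|^2)$. Therefore $Es=0$ and, as $B$ is symmetric, $EB=0$. So $W_n\xrightarrow{D}N(0,I)$, and $D=B-ss^T$ has mean $-I$.

Now take $\delta=M/\sqrt n$. Every integrable $V\ge0$ satisfies $\max_{i\le n}V(Z_i)=o_p(n)$, because $nP(V>\eta n)\to0$ for each $\eta>0$. Applying this to $|s|^2$ and $K$, we obtain

$$\Delta_n:=\max_{i\le n}\,(\delta|s|+\delta^2K)(Z_i)=o_p(1).$$

By (A3), $|L_h(Z_i)-1|\le\Delta_n$ for all $i\le n$ and $|h|\le\delta$. We may work on the event $\Delta_n\le\frac12$. The identity

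$$L_h(\nabla\log L_h-s-Dh)=(\nabla L_h-s-Bh)-s(L_h-1-s^Th)-(L_h-1)Dh$$

then shows that, at each observation and for all $|h|\le\delta$,

$$|\nabla\log L_h-s-Dh|\le2\delta\{\omega(\delta)+\Delta_n(K+|D|)\}.$$

Sum over the sample and divide by $\sqrt n$. The right side becomes $2M$ times a sample mean, which is $o_p(1)$ by Markov's inequality. Since $n^{-1}\sum_iD(Z_i)\to-I$ by the law of large numbers, (A1) follows.

For (A2), note that $t^p\ge t-1$ for $t\ge0$ and $p>1$, and that the normalizing constant of $\varphi$ is bounded on the parameter space. So for some constant $C$, every admissible component satisfies

$$g_k(z)\le G(z):=C\exp\{-(|y|-c_3|x|)_+/(2\sqrt{c_2})\}.$$

The $\beta_1$ block of $s$ has expected norm $\pi_1^0\,E|X|\int|\varphi'(r;\sigma_1^0,p_1^0)|\,dr$, so (R2) gives $E|X|<\infty$. Therefore

$$E(G/f_0)=\int G\,d\mu=C(2c_3E|X|+4\sqrt{c_2})<\infty .$$

For large $n$ and $\theta\in N_M$, we have $f_\theta\ge f_\gamma/2$ by (1). Also $f_\gamma(Z_i)\ge f_0(Z_i)/2$, since $\Delta_n\le\frac12$. Using (1) to differentiate in $\pi_k$ gives

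$$\frac1n\frac{\partial\tilde Q_n}{\partial\pi_k}\le\frac4n\sum_{i=1}^n\frac{G(Z_i)}{f_0(Z_i)}+q_2'(\pi_{m_0})-q_2'(\pi_k).$$

The first term is $O_p(1)$ and does not involve $\theta$. Uniformly over $\theta\in N_M$ with $\pi_k>0$, the second is bounded by (P3), and $q_2'(\pi_k)\to\infty$ by (P2). This proves (A2). □

**Proof of Theorem 1.** Let $F(u)$ be the value of $\tilde Q_n$ at $\gamma=\gamma_0+u/\sqrt n$, with all surplus coordinates as in $\theta_0$. The penalties are lower semicontinuous, so $F$ attains its maximum over $|u|\le M$ at some $\hat u$.

By (P3), for large $n$ we have $n^{-1/2}|P_n'(\theta_1)|\le A'$ on this ball, with $A'$ independent of $M$. Let $\kappa>0$ be the least eigenvalue of $I$. By (A1), the outward radial derivative in $u$ of $\ell_n(\gamma)-P_n(\theta_1)$ is at most

$$|W_n|+A'-\kappa M+o_p(1),$$

uniformly on $|u|=M$. The remaining penalties, those of the null coefficients, cannot increase when $u$ shrinks. Hence $|\hat u|<M$ whenever the displayed bound is negative. The probability of that event tends to one as $n\to\infty$ and then $M\to\infty$.

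Let $\hat\theta$ correspond to such a $\hat u$. Every admissible $\theta$ close to $\hat\theta$ lies in $N_M$. By (A2) and $q_2(0)\le q_2(0+)$, setting its surplus weights to zero does not decrease $\tilde Q_n$. Setting its surplus coefficients to zero afterwards only removes penalties. The resulting value is at most $F(\hat u)$. So $\hat\theta$ is a local maximizer in the full parameter space. □

**Proof of Theorem 2.** We have $\liminf_nP(\hat\theta_n\in N_M)\to1$ as $M\to\infty$. Estimates that hold uniformly on every $N_M$ may therefore be applied at $\hat\theta_n$.

(a) By (A2), a positive surplus weight could be lowered so as to increase $\tilde Q_n$. This is impossible at a local maximizer.

We may now assume that all surplus weights vanish, so that $Q_n=\ell_n$. Put $U_n=\sqrt n(\hat\gamma_n-\gamma_0)=O_p(1)$. In each coordinate $l$ of $\gamma$ in which the penalty is differentiable at $\hat\theta_n$, the first-order condition and (A1) give

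$$(IU_n)_l+n^{-1/2}\,\partial_lP_n(\hat\theta_n)=(W_n)_l+o_p(1).\tag{A4}$$

(b) Suppose that $\beta_{jt}^0=0$. On the event $\hat\beta_{jt}\ne0$, equation (A4) applies to this coordinate. Its penalty term has modulus $\sqrt n\,q_1'(|\hat\beta_{jt}|)$, which diverges by (P1), while its other terms are $O_p(1)$. So the probability of this event tends to zero.

(c) Let $U_{n1}$ and $W_{n1}$ be the subvectors corresponding to $\theta_1$. By (b), the other coordinates of $U_n$ vanish with probability tending to one, and (A4) becomes

$$I_1U_{n1}+n^{-1/2}P_n'(\hat\theta_{n1})=W_{n1}+o_p(1).$$

The mean value theorem, applied to each $q'$, and (P4) give

$$n^{-1/2}P_n'(\hat\theta_{n1})=n^{-1/2}P_n'(\theta_{01})+n^{-1}P_n''(\theta_{01})U_{n1}+o_p(1).$$

Since $W_{n1}\xrightarrow{D}N(0,I_1)$, this proves (2). If $P_n''(\theta_{01})/n\to0$, reversing its sign changes the left side of (2) by $o_p(1)$. □

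## Appendix B

**Proof of Proposition 1.** Choose a small closed ball about $\gamma_0$, of radius at most one, and $\alpha\in(0,1)$ such that $p_j-2\ge-\alpha$ on it. Write $r_j=y-x^T\beta_j$. For $r_j\ne0$, differentiating twice gives

$$|\nabla^2(\pi_jg_j)|\le C(1+|x|)^2|r_j|^{-\alpha}e^{-|r_j|/C}.$$

Indeed, the only factor that can be unbounded near $r_j=0$ is $|r_j|^{p_j-2}$, and the exponential absorbs powers and logarithms at infinity.

Along the segment from $\gamma_0$ to $\gamma$, the residual $r_j(t)$ is affine in $t\in[0,1]$. Suppose that $r_j^0=r_j(0)\ne0$. Then

$$|r_j(t)|\ge(|r_j^0|-|x|)_+\qquad\text{and}\qquad|r_j(t)|\ge|r_j^0|\,|t-t_0|,$$

where $t_0$ is the zero of $r_j(t)$ in $[0,1]$ if there is one, and $t_0=1$ otherwise.

The gradient is continuous along the segment and smooth except at finitely many points, and $\int_0^1|t-t_0|^{-\alpha}dt\le2/(1-\alpha)$. Integration therefore gives the bound in (R1) with

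$$R=C'(1+|x|)^2\sum_{j\le m_0}|r_j^0|^{-\alpha}e^{-(|r_j^0|-|x|)_+/C}.$$

Finally, $\int R\,dy\le C''(1+|x|)^3$, which has finite expectation. □

In the following examples, $X$ is uniform on $[1,2]$, $m_0=1$ and $(\beta_1^0,\sigma_1^0,p_1^0)=(1,1,4)$. We take $\lambda_1=\lambda_2=n^{-1/3}$ and $\epsilon=1$.

Near $\gamma_0$, the derivatives of $f_\gamma$ up to order three are $O(e^{-|y|})$. The coordinates of $s$ grow like $|y|^3$, $y^4$ and $y^4\log|y|$, so every nontrivial linear combination of them is unbounded and $I$ is nonsingular. Thus (C4)–(C8) hold when $m=1$.

**Example 1.** Let $m=1$ and $p_\lambda(h)=\lambda h$, which satisfies (C1)–(C3). At a local maximizer within $M/\sqrt n$ of $\theta_0$, we would have $n^{-1/2}\partial\ell_n/\partial\beta_1=n^{1/6}$. By (A1), the probability of this tends to zero. So the existence statement fails without (P3).

**Example 2.** Let $m=1$. Take a smooth nondecreasing function $H$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Add $\lambda^3H(\lambda^{-3/2}(h-1))$ to the SCAD penalty. Then (C1)–(C3) and (P3) hold, and $P_n'(\theta_{01})$ and $P_n''(\theta_{01})$ vanish for large $n$.

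Theorem 1 supplies a root-$n$ consistent local maximizer. With $e$ the unit vector of the coordinate $\beta_1$, (A4) reads

$$IU_n+H'(e^TU_n)\,e=W_n+o_p(1).$$

If (c) held, $U_n$ would converge in law to $U\sim N(0,I^{-1})$. Comparing the means of the limit laws of the two sides would give $EH'(e^TU)=0$, which is false. So (c) fails without (P4).

**Example 3.** Let $m=2$, use SCAD, and take $(\beta_2^0,\sigma_2^0,p_2^0)=(0,1,6)$. All our conditions hold except (P2). Suppose that the conclusions of Theorem 1 and Theorem 2(a) both held. There would then be a local maximizer with $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ and with $\hat\pi_2=0$ with probability tending to one.

Put $T_\theta=g_2/g_1-1$ and $T=T_{\theta_0}$. The one-sided first-order condition at $\pi_2=0$ requires

$$n^{-1/2}\sum_iT_{\hat\theta_n}(Z_i)\le\sqrt n\,\lambda_2^2=n^{-1/6}.\tag{A5}$$

Near $\theta_0$ we have $p_2>p_1>3$, so $T_\theta$ and its first two derivatives are uniformly bounded. Also $ET=0$. The expected gradient at $\theta_0$ is $-E(Ts)$ in $\gamma$ and zero in the other coordinates.

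By (A4), $U_n=I^{-1}W_n+o_p(1)$. Hence the left side of (A5) equals

$$n^{-1/2}\sum_i\{T-E(Ts^T)I^{-1}s\}(Z_i)+o_p(1).$$

The summand is centered. Its variance is positive, because $T$ is bounded and nonzero and so is not a linear combination of the coordinates of $s$. The probability of (A5) therefore tends to $1/2$, a contradiction.
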